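# Zero-sets of Convolution Idempotents: NEXP-Completeness for Fixed Primes, Undecidability for Varying Primes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which subsets of $\mathbb Z_N$ are the exact zero-set of a signal with $h*h=h$? How small can the support of $\mathcal Fh$ be if $h\ne0$ must vanish on a given set? For prime power $N$, both answers follow from a theorem of Siripuram and Osgood. We prove that there is a finite set of primes such that both questions are NEXP-complete for $N$ composed of those primes. In particular, neither has a polynomial-time criterion. When three prime factors of $N$ are left free, it is undecidable whether some choice of them realizes a given pattern of zeros. Indeed, as a fourth prime factor varies, one fixed pattern can define any recursively enumerable set of primes, up to finitely many exceptions.

## I. Introduction

Call a signal $h$ on $\mathbb Z_N$ an *idempotent* if it equals its circular convolution with itself. The idempotents are the signals $h_J=\mathcal F^{-1}1_J$ with $J\subseteq\mathbb Z_N$, where $\mathcal F$ is the discrete Fourier transform. Whether $h(n)=0$ depends only on $\gcd(n,N)$. So the zeros of a nonzero idempotent are recorded by its *zero-set divisors* $\mathcal D(h)$, the proper divisors of $N$ at which it vanishes.

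Siripuram and Osgood [1] posed the problem of finding all $J$ with $\mathcal D(h_J)\supseteq\mathcal D$, and solved it for prime power $N$. They left open the case of general $N$, and the converse question of which sets $\mathcal D$ occur at all. We consider two decision forms of their questions.

> *Converse Problem*: Given $N$ and a set $\mathcal D$ of proper divisors of $N$, is there an idempotent with $\mathcal D(h)=\mathcal D$?

> *Rate Problem*: Given $N$, $\mathcal D$ and $k$, is there a nonempty $J$ with $\mathcal D(h_J)\supseteq\mathcal D$ and $|J|\le k$?

When $N$ is a power of $p$, the digit-tables of [1] show that every $\mathcal D$ occurs and that the least $|J|$ is $p^{|\mathcal D|}$. We prove that no comparable answer exists in general. Both problems are complete for nondeterministic exponential time (NEXP), even when the prime factors of $N$ lie in a suitable fixed finite set. Both become undecidable when we fix the pattern of zeros and ask whether three of the primes can be chosen so that the answer is yes. The precise statements are in Section III.

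The case $N=6$ shows the mechanisms involved. The sets $\{0\}$, $\{0,1\}$, $\{0,1,2\}$, $\{0,3\}$, $\{0,2,4\}$ and $\mathbb Z_6$ realize six of the eight candidates for $\mathcal D$. The other two fail.

1. If $\mathcal D=\{1\}$, then on $\mathbb Z_2\times\mathbb Z_3$ we have $1_J(x,y)=a(x)+b(y)$ with $a$ and $b$ nonconstant. Such a sum takes at least three values.
2. If $\mathcal D=\{2,3\}$, the example of [1], then $J$ is equidistributed modulo $2$ and modulo $3$. Hence $6$ divides $|J|$, and $h_J$ vanishes at $1$ as well.

Our construction for the converse problem rests on the first kind of obstruction. The one for the rate problem rests on the second.

## II. Motivating Problems

### A. Multicoset sampling

Let a signal have its spectrum in the unit intervals indexed by a set $\mathfrak F$ of integers. By [1, Proposition 2], sampling at the offsets $J/N$ causes no aliasing on those intervals if $h_J$ vanishes at all differences of distinct elements of $\mathfrak F$. Call a nonempty $J$ with this property *alias-free*. The sampling rate is $|J|$, so finding the best such pattern is an instance of the rate problem. We will see that, for given $N$, it is as hard as the general instance.

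### B. Tiling and Fuglede's conjecture

Tiling and spectrality in $\mathbb Z_N$ are governed by the cyclotomic polynomials $\Phi_s$ that divide $\sum_{j\in J}x^j$, that is, by $\mathcal D(h_J)$; see [1], [2]. The zero-set problem for a product of two primes is studied in [3].

Following Łaba and Marshall [4], Kiss, Łaba, Marshall and Somlai [5] ask for the least size $\mathsf{MIN}(S)$ of a nonempty set of integers whose polynomial is divisible by every $\Phi_s$ with $s\in S$. They determine it in several cases, and show that the natural "fibered" formula fails in general. Tan and Zhang [6] exhibit a pattern of zeros in $\mathbb Z_{(pqr)^2}$, with $p<q<r$, that is carried by a set of size $pqr$ exactly when $r$ is a nonnegative integer combination of $p$ and $q$. So the answer to such a question can depend on the arithmetic of the primes. Theorem 2 below shows how complicated this dependence can be.

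### C. Computation in Fourier and tiling problems

Plaisted [7] proved NP-hardness of questions about roots of unity and sparse polynomials. Kolountzakis and Matolcsi [8] proved NP-completeness of a problem on sets with prescribed differences, which arose from Fuglede's conjecture. Greenfeld and Tao [9] proved undecidability of translational tiling by one tile in groups $\mathbb Z^2\times G_0$ with $G_0$ finite.

Our plan resembles theirs: we write a computation as a system of constraints, and then merge the system into a single constraint. The description of computations by local rules in three variables is classical [10], [11]. The main new ingredients are the two merging steps in Section IV.

## III. Orders of Signals, and the Main Results

Let $\operatorname{Div}(N)$ be the set of divisors of $N$, and $\tau(N)$ their number. For a rational-valued function $f$ on $\mathbb Z_N$, let $\operatorname{Ord}(f)$ be the set of orders of the characters at which $f$ has a nonzero Fourier coefficient. For a vector-valued function, take the union over the coordinates.

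Coefficients at characters of the same order are Galois conjugates, so they vanish together. Put $O=\{s\mid N: N/s\notin\mathcal D\}$. Then the converse problem asks for $\operatorname{Ord}(1_J)=O$, while $\mathcal D(h_J)\supseteq\mathcal D$ means $\operatorname{Ord}(1_J)\subseteq O$.

For coprime $N_1,N_2$ we identify $\mathbb Z_{N_1N_2}$ with $\mathbb Z_{N_1}\times\mathbb Z_{N_2}$. Orders of characters then multiply. We use four further facts.

**(F1)** On $\mathbb Z_{p^k}$, let $E_j$ average over residue classes modulo $p^j$. The part of $f$ carried by the characters of order $p^{j+1}$ is $\Delta_jf=E_{j+1}f-E_jf$.

**(F2)** If $f$ is integer-valued and $R$ is odd, then $(2/R)f+\delta_x$ has every order. Indeed, a vanishing coefficient would make $R/2$ an algebraic integer.

**(F3)** (Erdős [12].) If $a_1,\dots,a_n$ are nonzero complex numbers and the $\varepsilon_i$ are independent uniform bits, then $\sum\varepsilon_ia_i$ takes any given value with probability at most $n^{-1/2}$. The complex case follows from the real one by a generic projection.

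**(F4)** (Lam and Leung [13].) Let $\Lambda$ be squarefree, with prime factors $q_1<q_2<\cdots$. Suppose a character of order $\Lambda$ sums to zero over a multiset $A$ in $\mathbb Z_\Lambda$. If $\Lambda$ has two prime factors, or if $|A|\le q_1(q_2-1)$, then $A$ is a multiset union of cosets of subgroups of prime order.

In the complexity statements, integers are written in binary, sets are given as lists, and reductions are polynomial-time many-one.

**Theorem 1.** *There is a finite set $P$ of primes such that the converse problem and the rate problem are both NEXP-complete when restricted to $N$ with all prime factors in $P$.*

By the time hierarchy theorems [14], neither problem is in P, or even in NP. Neither can be solved in time $N^{O(1)}$ unless $\mathrm{EXP}=\mathrm{NEXP}$.

**Corollary 1.** *It is NEXP-complete to decide, given $S$ and $k$, whether $\mathsf{MIN}(S)\le k$. It is also NEXP-complete to decide, given $\mathfrak F$, $N$ and $k$, whether some alias-free $J\subseteq\mathbb Z_N$ has $|J|\le k$.*

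Next we fix the lattice of divisors and let the primes vary. A *pattern* consists of an integer $M$ and a set of proper formal divisors of $M\ell p_1p_2p_3$, where $\ell,p_1,p_2,p_3$ are symbols. Substituting distinct primes that do not divide $M$ gives an integer $N$ and a set $\mathcal D$. We say that these primes *realize* the pattern if $\mathcal D=\mathcal D(h)$ for an idempotent $h$ on $\mathbb Z_N$.

**Theorem 2.** *Let $Q$ be a recursively enumerable set of primes. There is a pattern such that, for every prime $\ell\nmid M$:*

1. *if $\ell\in Q$, then $\ell,p_1,p_2,p_3$ realize the pattern for all sufficiently large distinct primes $p_1,p_2,p_3$;*
2. *if $\ell\notin Q$, then no choice of $p_1,p_2,p_3$ realizes it.*

*There are also a second pattern and a rational number $\theta$ for which both statements hold when "realize" means that the rate problem with $k=\theta N$ has answer yes.*

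Take $Q$ to be undecidable. Then no algorithm determines whether a pattern of zeros on the divisors of $M'p_1p_2p_3$, with $M'$ given, occurs for some primes $p_1,p_2,p_3$.

## IV. Systems of Zero-set Problems

A *rule* is a set $\Psi\subseteq\{0,1\}^V$, where $V$ is a finite nonempty set of *unknowns*. A *system* consists of a rule, an integer $K$, and sets $\{1\}\subsetneq O_v\subseteq\operatorname{Div}(K)$ for $v\in V$. Consider functions $g_v:\mathbb Z_K\to\{0,1\}$ with $(g_v(\omega))_{v\in V}\in\Psi$ for every $\omega$. They form

- a *weak solution* if $g_v\not\equiv0$ and $\operatorname{Ord}(g_v)\subseteq O_v$ for all $v$;
- an *exact solution* if $\operatorname{Ord}(g_v)=O_v$ for all $v$.

Every exact solution is a weak solution.

A *template* with modulus $M$ assigns to each $d\mid M$ one of the expressions
$$\emptyset,\qquad\{1\},\qquad\operatorname{Div}(K),\qquad\operatorname{Div}(K)\setminus\{1\},\qquad O_v\quad(v\in V).$$
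Write $O^{(d)}$ for the expression assigned to $d$. For a system with $K$ prime to $M$, the template produces the single set
$$O=\bigcup_{d\mid M}d\,O^{(d)}\subseteq\operatorname{Div}(MK).$$
The two templates below depend on the rule alone. This is what keeps the number of primes bounded.

### A. Merging a system into a converse problem

**Proposition 1.** *For every rule there is a template with the following property. For any system with this rule and with $K$ prime to $M$, some $J\subseteq\mathbb Z_{MK}$ has $\operatorname{Ord}(1_J)=O$ if and only if the system has an exact solution.*

*Proof.* We first turn the rule into a graph coloring problem. Choose a prime $\pi>4|V|$, and take $\pi$ colors, identified with the digits $0,\dots,\pi-1$. Give $4|V|$ of them the names $(v,i,b)$, where $v\in V$ and $i,b\in\{0,1\}$.

The graph has three kinds of vertices $t$, each with a list of colors and a set of orders $O_t$.

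- For each color there is an *anchor*, whose list is that color, with $O_t=\{1\}$. The anchor is adjacent to every vertex whose list omits its color.
- For each $v$ there are four mutually adjacent vertices $[v,b,b']$, where $b,b'\in\{0,1\}$. The list is $\{(v,0,b),(v,1,b')\}$, and $O_t=O_v$.
- For each $a\in\{0,1\}^V\setminus\Psi$ there is a vertex $[a]$, adjacent to all vertices $[v,b,b]$. Its list consists of all colors $(v,a_v,b)$, and $O_t=\operatorname{Div}(K)$.

The four lists belonging to $v$ are the edges of a 4-cycle, so these four vertices have exactly two proper colorings from their lists. These are indexed by a bit $g_v$, and give $[v,b,b]$ the color $(v,g_v,b)$ for both values of $b$. The vertex $[a]$ can then be colored exactly when $g_v\ne a_v$ for some $v$. In that case either value of $b$ can be used.

Number the independent sets of one or two vertices as $1,\dots,k$. Let $I_t$ be the set of numbers of those that contain $t$. Thus $I_t\ne\emptyset$, and $I_t\cap I_{t'}=\emptyset$ for adjacent $t,t'$. Choose distinct odd primes $r_t\neq\pi$, and put $M=\pi^{k+1}\prod_tr_t$. The template is given by
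$$B_t=\{1\}\cup\{\pi^{j+1}s: j\in\{0\}\cup I_t,\ s\in O_t\},$$
$$O=\operatorname{Div}(\pi^{k+1}K)\cup\bigcup_t r_tB_t .$$
Write a point of $\mathbb Z_{MK}$ as $(\sigma,\omega,(z_t))$. Here $\sigma\in\mathbb Z_{\pi^{k+1}}$ has base-$\pi$ digits $\sigma_0,\dots,\sigma_k$, while $\omega\in\mathbb Z_K$ and $z_t\in\mathbb Z_{r_t}$.

*Sufficiency.* An exact solution gives a proper coloring $c_t(\omega)$ for each $\omega$. At the vertices $[a]$, use $b=1$ when $\omega=0$ and $b=0$ otherwise. Then the vector function $\omega\mapsto\delta_{c_t(\omega)}$ has exactly the orders $O_t$, for every $t$. At $[a]$ this holds because a sum of its coordinates equals $\delta_0(\omega)$.

Let $A_t$ consist of the pairs $(\sigma,\omega)$ such that $\sigma_0=c_t(\omega)$ and, for each $j\in I_t$, the digit $\sigma_j$ is $0$ or $1$ according as $t$ is the first or second member of the $j$th independent set. For fixed $\omega$ this is a conforming digit-table in the sense of [1]. The sets $A_t$ are disjoint, since adjacent vertices are separated by $\sigma_0$ and nonadjacent ones by the digit of their pair.

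We compute the orders of $1_{A_t}$ by applying (F1) in $\sigma$.

- $E_01_{A_t}$ is a nonzero constant.
- $\Delta_01_{A_t}$ is a nonzero multiple of $1[\sigma_0=c_t(\omega)]-1/\pi$. Its orders are $\pi O_t$. The order $\pi$ itself occurs because $\pi\nmid K$, so $c_t$ is not equidistributed.
- For $j\ge1$, $\Delta_j1_{A_t}$ is $1[\sigma_0=c_t(\omega)]$ times a function of $\sigma_1,\dots,\sigma_j$. That function is nonzero exactly when $j\in I_t$.

Hence $\operatorname{Ord}(1_{A_t})=B_t$.

Let $x_0$ be the pair with $\omega=0$ and all digits equal to $2$. It lies in no $A_t$, so
$$f=\delta_{x_0}(\sigma,\omega)+\sum_t1_{A_t}(\sigma,\omega)\,1\big[z_t\in\{0,1\}\big]$$
is the indicator of a set. Its average over the $z_t$ is $\delta_{x_0}+\sum_t(2/r_t)1_{A_t}$, which has all orders in $\operatorname{Div}(\pi^{k+1}K)$ by (F2). Its orders divisible by $r_t$ are exactly $r_tB_t$. Thus $\operatorname{Ord}(f)=O$.

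*Necessity.* Suppose $\operatorname{Ord}(1_J)=O$. No element of $O$ is divisible by two of the $r_t$, so
$$1_J=u_0(\sigma,\omega)+\sum_tu_t(\sigma,\omega,z_t),$$
where $u_t$ has mean zero in $z_t$. Regard $u_t$ as a vector-valued function of $(\sigma,\omega)$. Its orders are $B_t$.

At each $(\sigma,\omega)$, at most one of the vectors $u_t$ is nonzero, since otherwise $1_J$ would take at least three values. Therefore
$$u_t\otimes u_{t'}=0\qquad(t\ne t').\tag{1}$$

The only element of $B_t$ prime to $\pi$ is $1$. So $m_t=E_0u_t$ is a nonzero vector independent of $\omega$. The function $E_1u_t$ depends only on $\sigma_0$ and $\omega$, and its average over $\sigma_0$ is $m_t$. Hence the set of colors
$$C_t(\omega)=\{c: E_1u_t(c,\omega)\ne0\}$$
is never empty.

We have $u_t=E_1u_t+\sum_{j\in I_t}\Delta_ju_t$. On each residue class modulo $\pi$, the terms $\Delta_j$ with $j\ge1$ have mean zero, and terms with different $j$ are orthogonal. For adjacent $t,t'$, equation (1) therefore gives
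$$0=E_1(u_t\otimes u_{t'})=E_1u_t\otimes E_1u_{t'}.$$
So adjacent vertices have disjoint sets of colors.

The $\pi$ anchors are mutually adjacent, so each has a single color. That color is independent of $\omega$, because $O_t=\{1\}$. Rename the colors so that each anchor has its own. Then every $C_t(\omega)$ lies in the list of $t$.

The four vertices belonging to $v$ share four colors, so each has exactly one, and they define a bit $g_v(\omega)$. Every vertex $[a]$ has a color, so these bits obey the rule.

Finally, for $t=[v,0,0]$ we have
$$\Delta_0u_t(c,\omega)=m_t\big(\pi\,1[c=(v,g_v(\omega),0)]-1\big).$$
The left side has the orders $\pi O_v$. So $\operatorname{Ord}(g_v)$ and $O_v$ have the same elements greater than $1$. In particular $g_v\not\equiv0$, so the order $1$ occurs too, and the solution is exact. ∎

### B. Merging a system into a rate problem

Here we may prescribe zeros only. We use the fact that $q+q'$ roots of unity can cancel as a $q$-gon together with a $q'$-gon. The same configuration is used in [5, Example 8.1]. Our bits record which of several decompositions $n=q+q'$ occurs.

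**Proposition 2.** *For every rule there are a template and an integer $k_0$ with the following property. For any system with this rule and with $K$ prime to $M$, every multiset $J$ in $\mathbb Z_{MK}$ with $\operatorname{Ord}(1_J)\subseteq O$ has size divisible by $k_0K$. There is one of size $k_0K$ if and only if the system has a weak solution, and any such multiset is a set.*

*Proof.* Add to $V$ an unknown $v^*$ for each $v\in V$, and a switch $o$. Call all of these unknowns *primary*. Let $\Psi'$ consist of all assignments with $g_o=0$, together with those that obey $\Psi$ and have $g_{v^*}\le g_v$ for every $v\in V$.

Add a further unknown for each $a\in\Psi'$. Define the *clauses* to be the set of all these further unknowns and, for each primary $v$, the set $\{v\}\cup\{a\in\Psi':a_v=0\}$. An assignment of the primary unknowns lies in $\Psi'$ if and only if it extends to one with exactly one true unknown in every clause.

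We need an even integer $n$ and, for every unknown $v$, primes $q_v,q_v',\lambda_v$, all distinct, with
$$q_v+q_v'=n,\qquad n/3<q_v,q_v'<2n/3,\qquad\lambda_v\mid 2n-q_v.\tag{2}$$
For large $L$, Chebyshev's estimate and the pigeonhole principle give an $n$ with at least $cL/\log^2L$ representations as a sum of two distinct primes in $(L,2L)$, where $c>0$ is absolute. These primes satisfy the inequalities in (2).

Choose the triples one at a time. Only $(\log L)^{O(1)}$ integers up to $2n$ are composed of the boundedly many primes already chosen. So some representation uses two new primes $q,q'$ and has $2n-q$ divisible by a new prime $\lambda$. Since $2n-q=q+2q'$, this $\lambda$ divides none of $q$, $q'$ and $2n$. We take $L\geq4$.

Let $\kappa>2n$ be prime, and put
$$k_0=2n\kappa,\qquad\Lambda=\prod_vq_vq_v'\lambda_v,\qquad M=k_0\Lambda,\qquad K'=\kappa K.$$
For a clause $C$ put $\Lambda_C=\prod_{v\in C}q_vq_v'$. Let $O$ consist of all divisors of $MK$ except the following:

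- **(a)** the divisors of $2nK'$ greater than $1$;
- **(b)** $\Lambda_Cs$, for each clause $C$ and each $s\mid2K'$;
- **(c)** $q_vs$, for primary $v$ and $1<s\mid K'$;
- **(d)** $2q_vs$, for $v\in V\cup\{o\}$ and $s\mid K'$ with $s\notin O_v$, where $O_o=\{1\}$;
- **(e)** $q_o\lambda_o$, and both $q_{v^*}\lambda_{v^*}$ and $2q_{v^*}\lambda_{v^*}$ for $v\in V$.

This defines a template.

Write points as $(\sigma,\omega,z)\in\mathbb Z_{2n}\times\mathbb Z_{K'}\times\mathbb Z_\Lambda$. Condition (a) says that $J$ has the same number of points over each $(\sigma,\omega)$. So $k_0K=2nK'$ divides $|J|$, with equality exactly when $J$ is the graph of a function $z(\sigma,\omega)$.

For such a graph and $e\in\{0,1\}$, the *cell* $(e,\omega)$ consists of the $n$ points over $\omega$ with $\sigma\equiv e\pmod2$. Let $\mu_v(e,\omega)$ be the vector that counts the residues of $z$ modulo $q_v$ in this cell. By Fourier inversion in $(e,\omega)$, the remaining conditions have the following meanings.

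- (b) Characters of order $\Lambda_C$ sum to zero over every cell.
- (c) The vector $\mu_v(0,\omega)+\mu_v(1,\omega)$ is independent of $\omega$.
- (d) The function $\mu_v(0,\cdot)-\mu_v(1,\cdot)$ has its orders in $O_v$.
- (e) Characters of order $q_o\lambda_o$ sum to zero over $J$. Those of order $q_{v^*}\lambda_{v^*}$ sum to zero over each of the halves $e=0$ and $e=1$.

*Sufficiency.* Lift a weak solution to $\mathbb Z_{K'}$. Each $g_v$ now equals $1$ at $\kappa$ or more points, and $\kappa>\lambda_{v^*}$. So we can choose $g_{v^*}\le g_v$ whose number of ones, $w$, satisfies $2w\equiv K'\pmod{\lambda_{v^*}}$. Put $g_o\equiv1$.

Use these primary values in the cells with $e=0$, and their complements in the cells with $e=1$. Both assignments lie in $\Psi'$. Extend them to all the unknowns.

In each cell, define $z$ modulo $q_vq_v'$ as follows. If $v$ is false, it is $0$ at every point. If $v$ is true, then on $q_v$ of the points it runs through the subgroup of order $q_v$, and on the other $q_v'$ points it runs through the subgroup of order $q_v'$.

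Each clause has one true unknown, so (b) holds. Also
$$\mu_v(e,\omega)=n\delta_0+g_v(e,\omega)(\mathbf 1-q_v\delta_0),$$
which gives (c) and (d).

For (e), let $(q,\lambda)=(q_{v^*},\lambda_{v^*})$. Either half contains some number $w$ of cells in which $v^*$ is true, and $2w\equiv K'\pmod\lambda$ in both halves. Set $z\equiv0\pmod\lambda$ on the $w$ corresponding $q$-gons. The other points of the half have $z\equiv0\pmod q$, and their number is
$$nK'-wq\equiv n(K'-2w)\equiv0\pmod\lambda .$$
Distribute them equally among the residues modulo $\lambda$. The required sums then vanish.

For $o$, do the same on all of $J$. The number of remaining points is then $K'(2n-q_o)$, a multiple of $\lambda_o$. Set all unused coordinates of $z$ to zero.

*Necessity.* Let $J$ be a graph satisfying (b)–(e), and fix a clause $C$. We have $n<4L\le L^2$, so (F4) shows that each cell, reduced modulo $\Lambda_C$, is a union of cosets of prime order. By (2) there are exactly two cosets, of orders $q_v$ and $q_v'$ for a single $v\in C$.

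For this $v$, the vector $\mu_v(e,\omega)$ has the form $\mathbf 1+q_v'\delta_c$. For every other unknown in $C$, the corresponding vector has the form $q_v\delta_c+q_v'\delta_{c'}$.

Define $g_v(e,\omega)$ to be $1$ if $\mu_v(e,\omega)$ has no zero entry, and $0$ otherwise. This definition does not refer to a clause, and it makes exactly one unknown of each clause true. So in every cell the primary values lie in $\Psi'$. Moreover, all entries of $\mu_v(e,\omega)$ equal $g_v(e,\omega)$, apart from at most two exceptional entries, and those exceed $2$.

Let $v$ be primary. Since $q_v>4$, the constant vector in (c) has an entry at most $2$, say at the residue $c_v$. This residue cannot be exceptional in any cell. Hence
$$g_v(e,\omega)=\mu_v(e,\omega)(c_v)\qquad\text{for all }e,\omega.\tag{3}$$
By (3), (c) and (d), we have $\operatorname{Ord}(g_v(e,\cdot))\subseteq O_v$ for $v\in V\cup\{o\}$. In particular these are functions on $\mathbb Z_K$, and $g_o(e,\cdot)$ is constant.

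By (F4), each multiset in (e), reduced modulo the relevant $q\lambda$, is a union of cosets of orders $q$ and $\lambda$. Its size is $nK'$ or $2nK'$, which is prime to $\lambda$. So a coset of order $q$ occurs, and every residue modulo $q$ is attained.

By (3), it follows that $g_o(e,\cdot)\equiv1$ for some $e$, and that $g_{v^*}(e,\cdot)\not\equiv0$ for this $e$ and every $v\in V$. The functions $g_v(e,\cdot)\ge g_{v^*}(e,\cdot)$ are then a weak solution. ∎

## V. Computation with Systems of Zero-set Problems

We use the standard tableau description of a computation; see [10], [11].

**Lemma 1.** *For each one-tape nondeterministic Turing machine with binary input, there are a finite alphabet $\Gamma$ and a set $\Theta$ of $2\times2$ arrays over $\Gamma\cup\{\#\}$, not containing the all-$\#$ array, with the following properties. Call a rectangular array over $\Gamma$* legal *if, after it is framed by $\#$, all its $2\times2$ blocks lie in $\Theta$.*

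1. *The first row of a legal array is ${\vdash}\,u\,{\dashv}\,\square\cdots\square$ for an accepted word $u$. The letters $\vdash,0,1,\dashv$ occur in no other row.*
2. *If $u$ is accepted in $t$ steps, there is a legal $m\times m$ array with this first row, where $|u|+2<m=O(t+|u|+1)$.*

The later rows list successive configurations. Each head position also records the move just made and the move to be made, and an accepting configuration is repeated until the last row.

### A. Three kinds of unknowns

Let $\mathbb Z_K=X\times Y\times Z\times W\times W'$, where the factors are cyclic of pairwise coprime orders. The factors $X$ and $Y$ index columns and rows, $Z$ carries data between them, and $W,W'$ hold the input. Each condition below is imposed pointwise on the values of the unknowns, so it is part of the rule.

*Free unknowns.* A *scope* is a product of some of the five factors, including at least one of $X,Y,Z$. A free unknown on a scope is the sum modulo $2$ of two unknowns, each of which is assigned all orders dividing the size of the scope. In a weak solution it depends only on the coordinates in its scope.

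*Witnesses.* Let $U\in\{X,Y,Z\}$, and let $U'$ be another nontrivial factor. A witness $R_{UU'}$ is an unknown that is assigned the order $1$ and all orders $ss'$ with $s\mid|U|$ and $1<s'\mid|U'|$.

In a weak solution it is a function on $U\times U'$. Its sum over $U'$ has only the order $1$, so that sum is a positive constant. We may therefore choose a map $\rho_{UU'}:U\to U'$ on whose graph $R_{UU'}=1$.

*Shifts.* Fix witnesses $R_{XZ}$ and $R_{ZX}$, and put $\xi=\rho_{ZX}\circ\rho_{XZ}$. Let $g$ be a free unknown whose scope contains $X$ but not $Z$. Introduce free unknowns $g^+$, on the same scope, and $\tilde g$, on the scope with $Z$ in place of $X$. Require
$$R_{ZX}=1\ \Rightarrow\ \tilde g=g,\qquad R_{XZ}=1\ \Rightarrow\ g^+=\tilde g .$$
Then $g^+(x,\cdot)=g(\xi x,\cdot)$, so the rule may refer to $g(\xi x,\cdot)$. Witnesses $R_{YZ}$ and $R_{ZY}$ give a map $\eta:Y\to Y$ in the same way. The two shifts can be applied in succession.

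**Lemma 2.** *Suppose $|X|,|Y|,|Z|>4\tau(K)^2$.*

1. *Every binary function on a scope is the sum modulo $2$ of two binary functions that have all the orders of that scope.*
2. *For every map $\rho:U\to U'$ there are bits $\varepsilon_x$ such that the graph of $x\mapsto\rho(x)+\varepsilon_x$ has exactly the orders assigned to $R_{UU'}$.*

*Proof.* For the first part, choose one summand uniformly at random. The other is then uniform too. By (F3), each summand misses a given order with probability less than $1/(2\tau(K))$. Take a union bound.

For the second part, the graph of any map has the order $1$, and has no other order dividing $|U|$. Let $\chi,\chi'$ be characters of $U,U'$ with $\chi'\ne1$. The sum of $\chi\chi'$ over the graph is a constant plus
$$(\chi'(1)-1)\sum_x\varepsilon_x\,\chi(x)\,\chi'(\rho(x)).$$
Choose the bits at random, and apply (F3) and a union bound again. ∎

### B. The tableau

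Fix a machine. Take enough free unknowns on $X\times Y$ to encode a symbol $\gamma(x,y)\in\Gamma\cup\{\#\}$. Take also free unknowns $b(x)$, $b'(y)$, $T(x,y)$, $T'(x,y)$, and witnesses $R_{XY}$, $R_{YX}$. Impose the following conditions.

1. $\gamma(x,y)=\#$ exactly when $b(x)=1$ or $b'(y)=1$.
2. The block of values of $\gamma$ at $(x,y)$, $(\xi x,y)$, $(x,\eta y)$, $(\xi x,\eta y)$ lies in $\Theta$.
3. If $b(x)=0$, then $T(x,y)\le T(\xi x,y)$, with strict inequality when $R_{XY}(x,y)=1$.
4. If $b'(y)=0$, then $T'(x,y)\le T'(x,\eta y)$, with strict inequality when $R_{YX}(y,x)=1$.

*A weak solution contains a legal array.* The map $\xi$ has a cycle. By condition 3, the sum $\sum_yT(x,y)$ strictly increases at each step from a point with $b(x)=0$. So the cycle contains a point $x_0$ with $b(x_0)=1$.

Follow $x_i=\xi^ix_0$ until $b$ next equals $1$, and do the same with $\eta$ and $b'$. By conditions 1 and 2, the symbols $\gamma(x_i,y_j)$ form a legal array with its frame. The array is nonempty because the all-$\#$ block is excluded.

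*A legal array gives an exact solution.* Given a legal $m\times m$ array, suppose that
$$|X|,|Y|,|Z|>\max\big(2m+1,\ 4\tau(K)^2\big).\tag{4}$$
Give each element $x\in\{0,1,\dots\}$ of $X$, $Y$ or $Z$ the *label* $\min(\lfloor x/2\rfloor,m)$. All free unknowns will depend on these three coordinates only through their labels.

Let $b$ and $b'$ indicate the label $0$. At labels $(i,j)$, let $\gamma$ be the entry in column $i$ and row $j$, or $\#$ if $ij=0$. Let $T=1$ exactly when $i=0$ or $j<i$, and define $T'$ symmetrically.

Each witness is the graph of a map. The maps from $X$ and from $Y$ send an element with label $i$ into $\{2i,2i+1\}$. The maps from $Z$ send it into $\{2i',2i'+1\}$, where $i'=i+1\bmod(m+1)$.

Thus $\xi$ and $\eta$ increase labels by $1$ cyclically. At label $i$, give $\tilde g$ and $g^+$ the value of $g$ at label $i'$. Then the shift conditions and conditions 1–4 hold, whichever choices are made within the pairs. Use Lemma 2 to make these choices and to split each free unknown. The result is an exact solution.

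It remains to control the first row of the array.

### C. Reading a word: proof of Theorem 1

Both problems lie in NEXP, since one can guess $J$ and test divisibility by cyclotomic polynomials in time $N^{O(1)}$.

For hardness, fix a machine that accepts an NEXP-complete language in time $2^{\mathrm{poly}(|u|)}$. Given an input $u$, write ${\vdash}\,u\,{\dashv}=u_1\cdots u_n$. For distinct primes $p_1,\dots,p_5\ge5$, take
$$|X|=p_1^{\,d},\quad|Y|=p_2^{\,d},\quad|Z|=p_3^{\,d},\quad|W|=p_4^{\,n},\quad|W'|=p_5^{\,n}.$$
Since $\tau(K)=(d+1)^3(n+1)^2$, a suitable $d$, polynomial in $n$, ensures (4) whenever $u$ is accepted.

Add free unknowns $\alpha(x,w)$ and $\beta(x,w')$. Add two witnesses from $X$ to $W$, and require $\alpha=1$ where the first equals $1$, and $\alpha=0$ where the second does. Do the same for $\beta$. This makes $\alpha(x,\cdot)$ and $\beta(x,\cdot)$ nonconstant for every $x$.

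For $c\in\{\vdash,0,1,\dashv\}$ put $F_c=\{(i,i):u_i=c\}$, and put $F_+=\{(i+1,i):1\le i<n\}$. For each of these five sets $F$, add an unknown $G_F$ that is assigned the orders
$$\Big(\{1\}\cup\{p_4^i,\ p_5^j,\ p_4^ip_5^j:(i,j)\in F\}\Big)\cdot\operatorname{Div}(|X|).\tag{5}$$
For these four letters $c$, impose
$$\gamma(x,y)=c\ \Rightarrow\ G_{F_c}=\alpha(x,w)\,\beta(x,w'),$$
$$\gamma(x,y)\in\{\vdash,0,1\}\ \Rightarrow\ G_{F_+}=\alpha(\xi x,w)\,\beta(x,w').$$
The word $u$ enters only through the orders. The rule depends neither on $u$ nor on the primes.

*If $u$ is accepted, there is an exact solution.* Start from the solution in Section V-B. For $x$ with label $i\in[1,n]$, let $\alpha(x,w)=1$ exactly when the digit of $w$ in the place $p_4^{i-1}$ is $0$ or $1$. For the other labels, use $i=1$.

By (F1), the function $\alpha(x,\cdot)$ has the orders $\{1,p_4^i\}$, and its mean is $2/p_4$. Its two witnesses may take values in the pairs $\{0,1\}$ and $\{2p_4^{i-1},2p_4^{i-1}+1\}$, so Lemma 2 applies to them. Define $\beta$ in the same way.

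Let $G_F$ be the prescribed product at those $x$ where the rule prescribes it. Let it be identically $1$ at $x=0$, and $0$ at all other $x$.

No two pairs in $F$ agree in either coordinate. So for $(i,j)\in F$, each part of $G_F$ of order $p_4^i$, $p_5^j$ or $p_4^ip_5^j$ in $(w,w')$ is a nonzero function times $1_{\{2j,2j+1\}}(x)$. This indicator has all orders, because $|X|$ is odd. The mean of $G_F$ over $(w,w')$ is $\delta_0(x)$ plus $4/(p_4p_5)$ times an indicator, and it has all orders by (F2). Thus $G_F$ has exactly the orders (5).

*If there is a weak solution, then $u$ is accepted.* Put
$$I(x)=\{i\ge1:p_4^i\in\operatorname{Ord}(\alpha(x,\cdot))\},$$
and define $I'(x)$ from $\beta$ and $p_5$ in the same way. Both sets are nonempty.

Consider the first row of the legal array found in Section V-B. If it has the letter $c\ne\square$ in column $x$, then (5) gives $I(x)\times I'(x)\subseteq F_c$. Hence $I(x)=I'(x)=\{i\}$ for some $i$ with $u_i=c$. If $c\ne{\dashv}$, the condition on $G_{F_+}$ gives $I(\xi x)=\{i+1\}$.

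The row starts with $\vdash$, which forces $i=1$. So it spells $u_1\cdots u_n$, and $u$ is accepted by Lemma 1.

Now apply Propositions 1 and 2 to this fixed rule, and then fix $p_1,\dots,p_5$ prime to both moduli. Let $P$ consist of these five primes and the prime factors of the two moduli. In either case $N=MK$ has polynomially many digits and polynomially many divisors, so $\mathcal D$ can be listed in polynomial time. The converse problem, and the rate problem with $k=k_0K$, have answer yes exactly when $u$ is accepted. ∎

*Proof of Corollary 1.* The quantity $\mathsf{MIN}(S)$ is the least size of a nonempty multiset in $\mathbb Z_N$ that has no order in $S$, where $N$ is any common multiple of $S$ [5, Section 2.1]. Both problems therefore lie in NEXP. Proposition 2 covers multisets, so the reduction above proves the first claim.

For the second, take one of our instances of the rate problem, with $\mathcal D=\{d_1,\dots,d_t\}$. Let $R$ be the least power exceeding $t$ of a fixed prime outside $P$. In $\mathbb Z_{RN}=\mathbb Z_R\times\mathbb Z_N$ put
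$$\mathfrak F=(\mathbb Z_R\times\{0\})\cup\{(i,d_i):1\le i\le t\}.$$
If $J\neq\emptyset$ and $\mathcal D(h_J)\supseteq\mathcal D$, then $\mathbb Z_R\times J$ is alias-free.

Conversely, the differences of $\mathfrak F$ include $(a,0)$ for all $a\ne0$, and $(a,d_i)$ for all $a$. So the $R$ layers of an alias-free set have equal size, and the idempotent of each layer vanishes on $\mathcal D$. The least alias-free size is therefore $R$ times the least $|J|$. ∎

### D. Reading a prime: proof of Theorem 2

Fix a machine that accepts exactly the words $1^k$ with $k\in Q$. Let $X,Y,Z,W$ have orders $p_1,p_2,p_3,\ell$, and let $W'$ be trivial. To the system of Section V-B, add a free unknown $S(x,w)$ and a witness $R_{XW}$. Impose the following conditions, with addition in $\mathbb Z$:
$$\begin{aligned}\gamma(x,y)={\vdash}\ &\Rightarrow\ S(\xi x,w)=0,\\ \gamma(x,y)=1\ &\Rightarrow\ S(\xi x,w)=S(x,w)+R_{XW}(x,w),\\ \gamma(x,y)={\dashv}\ &\Rightarrow\ S(x,w)=1.\end{aligned}$$

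*If $\ell\in Q$ and $p_1,p_2,p_3$ are large, there is an exact solution.* Here $\tau(K)=16$, so (4) holds for a legal array with input $1^\ell$. Represent $W$ by $0,\dots,\ell-1$. For $x$ with label $i$, let $S(x,w)=1$ exactly when $w<i-2$. Let $R_{XW}(x,w)=1$ exactly when $w\equiv i-2\pmod\ell$. The three conditions hold, and Lemma 2 applies to $S$.

The witness $R_{XW}$ is the graph of a nonconstant map, so it has the order $1$ and not the order $p_1$. It has the order $\ell$ because $\ell\nmid p_1$. It also has the order $p_1\ell$. Otherwise it would be a binary function of the form $a(x)+a'(w)$, and so would depend on only one variable.

*If there is a weak solution, then $\ell\in Q$.* The first row of the legal array contains a word $1^k$ with $k\in Q$. The sum $\sum_wR_{XW}(x,w)$ is a constant $c$. Along that row, $\sum_wS(x,w)$ rises from $0$ to $\ell$ in $k$ steps of size $c$. Hence $k\mid\ell$. Both are primes, so $\ell=k\in Q$.

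The rule is fixed, and each $O_v$ is a fixed set of formal divisors of $\ell p_1p_2p_3$. So the templates of Propositions 1 and 2 yield the two required patterns, with $\theta=k_0/M$ for the second. ∎

### E. Additional comments

For any pattern, the set of primes $\ell$ for which some $p_1,p_2,p_3$ realize it is recursively enumerable, by exhaustive search. So Theorem 2 characterizes the sets that arise in this way, up to finitely many elements.

One varying prime does not suffice for undecidability. If $N=Mp$, then $J$ is a list of $p$ subsets of $\mathbb Z_M$. For $s\mid M$, the order $s$ is absent exactly when the order-$s$ parts of these subsets sum to zero. The order $sp$ is absent exactly when these parts are all equal. Both are Boolean combinations of linear equations in the multiplicities of the subsets. By Presburger's theorem, the admissible primes are those in a computable, eventually periodic set of integers. We leave the case of two varying primes open.

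The set $P$ in Theorem 1 is very large, and we have not tried to reduce it. The theorem does not rule out a satisfactory converse when $N$ has two or three prime factors. Nor does it address the special zero-sets of tiles and spectral sets. It would be interesting to know the least number of prime factors at which the zero-set problem becomes intractable.

## References

[1] A. Siripuram and B. Osgood, "Convolution idempotents with a given zero-set," arXiv:2001.00739.

[2] E. M. Coven and A. Meyerowitz, "Tiling the integers with translates of one finite set," *J. Algebra*, vol. 212, 1999.

[3] P. Charantej Reddy, A. Siripuram, and B. Osgood, "Some results on convolution idempotents," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[4] I. Łaba and C. Marshall, "Vanishing sums of roots of unity and the Favard length of self-similar product sets," *Discrete Analysis*, 2022.

[5] G. Kiss, I. Łaba, C. Marshall, and G. Somlai, "Lower bounds for mask polynomials with many cyclotomic divisors," arXiv:2507.11672.

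[6] H. Tan and Y. Zhang, "Unsupported cyclotomic divisors in three-prime integer tilings," arXiv:2609.06677.

[7] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoret. Comput. Sci.*, vol. 31, 1984.

[8] M. N. Kolountzakis and M. Matolcsi, "Complex Hadamard matrices and the spectral set conjecture," arXiv:math/0411512.

[9] R. Greenfeld and T. Tao, "Undecidability of translational monotilings," arXiv:2309.09504.

[10] E. Börger, E. Grädel, and Y. Gurevich, *The Classical Decision Problem*. Springer, 1997.

[11] P. van Emde Boas, "The convenience of tilings," in *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 1997.

[12] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[13] T. Y. Lam and K. H. Leung, "On vanishing sums of roots of unity," *J. Algebra*, vol. 224, 2000.

[14] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.
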